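\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Sharp Reverse Jensen Inequality for the Log-Determinant with Application to Arbitrarily Correlated Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ergodic mutual information $C(\rho)=\E\log\det(I+\rho HH^*)$ of a fading channel is commonly bounded by the Jensen inequality. For scalar channels this bound can be reversed in terms of a moment ratio. For matrix channels it has no dimension-free reversal, even under Gaussian fading. We show that a different Jensen bound $J(\rho)$, obtained by a two-sided scaling of the second moments of $H$, does have one. Every random matrix with finite fourth moments and matrix moment ratio $b$ satisfies $J(b\rho)/b\le C(\rho)\le J(\rho)$, and both bounds are sharp. Every proper complex Gaussian matrix has $b\le2$, whatever its size, mean and correlation. Its mutual information is therefore given by $J$ within a factor of two, and the constant $2$ in the lower bound is optimal at every signal-to-noise ratio. For zero-mean proper Gaussian fading with arbitrary correlation we also prove that the usual deterministic equivalent never overestimates $C$ by more than a factor of two, which is sharp, and that on a $d\times d$ array of independent copies of the channel its relative error is at most $3/\sqrt d$. All bounds hold uniformly in the signal-to-noise ratio and the dimensions.
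\end{abstract}

\section{Introduction}
For a random variable $X\ge0$, the Jensen inequality bounds $\E\log(1+X)$ from above by $\log(1+\E X)$. Inequalities in the opposite direction tell us when such a bound may be used in place of the quantity itself. Wunder, Gro\ss, Fritschek and Schaefer \cite{wgfs} proved one that needs only a moment ratio. With $b=\E X^2/(\E X)^2$ and $a>b$, their result gives
\begin{equation}\label{eq:wgfs}
\E\log(1+X)\ge\frac{1-\sqrt{b/a}}{a}\,\log(1+a\,\E X).
\end{equation}
Merhav \cite{merhav} refined their method and gave further applications in information theory.

The left side of \eqref{eq:wgfs} is the mutual information of a single-antenna fading channel. With several antennas it becomes
\begin{equation*}
C(\rho):=\E\log\det(I+\rho HH^*),
\end{equation*}
where $H$ is a random matrix and $\rho\ge0$ is the signal-to-noise ratio (SNR). The Jensen inequality now gives the two bounds $\log\det(I+\rho\,\E HH^*)$ and $\log\det(I+\rho\,\E H^*H)$. For an $n\times n$ Gaussian matrix, both can be of order $n$ while $C(\rho)=O(\log n)$, see Example~\ref{ex:cross}. So they have no dimension-free reversal.

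In this paper we give a Jensen bound $J(\rho)$ which has one. It depends only on the second moments of $H$, and it equals $\log(1+\rho\,\E|H|^2)$ in the scalar case. If $H$ has finite fourth moments and $b$ is the matrix moment ratio defined below, then
\begin{equation}\label{eq:main}
\frac1b\,J(b\rho)\le C(\rho)\le J(\rho).
\end{equation}
Both inequalities are sharp, and $b\le2$ for all proper complex Gaussian matrices.

The closest earlier results that we know come from algebra and operator theory. The rank of a linear space of matrices is at least half of its noncommutative rank \cite{flanders,fr}, and Derksen and Makam \cite{dm} showed that one half is optimal. The Gaussian case of \eqref{eq:main} is a finite-SNR counterpart of these facts. The definition of $J$ rests on the operator scaling of Gurvits \cite{gurvits}. Determinants of \emph{free} semicircular matrices have been expressed through operator scaling and related variational problems in \cite{ms,kargin}, whereas we bound the random matrix itself.

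Section~\ref{sec:rj} proves \eqref{eq:main}. Section~\ref{sec:mi} reviews approximations for correlated fading channels and derives guarantees for the deterministic equivalent that are uniform in the SNR and the correlation. Section~\ref{sec:ex} contains the examples that establish sharpness, and Section~\ref{sec:concl} discusses what remains open.

\section{Reverse Jensen Inequalities}\label{sec:rj}
Throughout, $H$ is a random complex $n_1\times n_2$ matrix whose entries have finite fourth moments, and $\|\cdot\|$ is the Frobenius norm. We write
\begin{equation*}
\eta_1(Y):=\E HYH^*,\qquad \eta_2(Y):=\E H^*YH,
\end{equation*}
and $F(Y):=\tr YY^*(I+YY^*)^{-1}$. We call $H$ \emph{proper Gaussian} if $H=A_0+\sum_k\xi_kA_k$ with finitely many deterministic $A_k$ and independent $\xi_k\sim\mathcal{CN}(0,1)$. This allows any mean and any covariance of the entries.

\subsection{The Moment Ratio}

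\begin{definition}
The moment ratio $b(H)$ is the smallest $b\ge1$ such that
\begin{equation}\label{eq:b}
\E\tr(KK^*)^2\le\frac b2\Big[\tr(\E KK^*)^2+\tr(\E K^*K)^2\Big]
\end{equation}
for all $K=AHB$ with deterministic square matrices $A,B$.
\end{definition}

For a nonzero scalar $H$ this is the ratio in \eqref{eq:wgfs} with $X=|H|^2$. Clearly $b(AHB)\le b(H)$. The following fourth moment computation is standard, cf.\ \cite{hm}.

\begin{lemma}\label{lem:b}
Let $H=\sum_k\xi_kA_k$, where the $\xi_k$ are independent with $\E\xi_k=0$, $\E|\xi_k|^2=1$ and $\E|\xi_k|^4\le\kappa$. Then $b(H)\le\max\{3,\kappa\}$. If the $\xi_k$ are circularly symmetric, then $b(A_0+H)\le\max\{2,\kappa\}$ for every deterministic $A_0$. In particular, proper Gaussian matrices have moment ratio at most $2$.
\end{lemma}

\begin{proof}
Put $K_k=AA_kB$ and $\delta=\sum_k\tr(K_kK_k^*)^2$, and let $S_1,S_2$ be the two traces on the right of \eqref{eq:b}. Then
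\begin{equation*}
S_1-\delta=\sum_{j\ne k}\|K_j^*K_k\|^2,\qquad
S_2-\delta=\sum_{j\ne k}\|K_jK_k^*\|^2 .
\end{equation*}
Expanding the fourth moment gives
\begin{align*}
\E\tr(KK^*)^2&\le\kappa\delta+(S_1-\delta)+(S_2-\delta)\\
&\quad+\sum_{j\ne k}|\E\xi_j^2|\,|\E\xi_k^2|\,\big|\tr(K_jK_k^*)^2\big|.
\end{align*}
We have $\tr(K_jK_k^*)^2=\tr(K_k^*K_j)^2$ and $|\tr Y^2|\le\|Y\|^2$. So the last sum is at most $\min\{S_1,S_2\}-\delta$, and it vanishes under circular symmetry. With $S=(S_1+S_2)/2\ge\delta$, the total is at most $\kappa\delta+3(S-\delta)$ in general and at most $\kappa\delta+2(S-\delta)$ in the symmetric case.

To include $A_0$, multiply $A_0+H$ by an independent uniform phase $\omega$. This does not change the moment ratio, and the coefficients $\omega,\omega\xi_1,\omega\xi_2,\dots$ are independent and circularly symmetric.
\end{proof}

\subsection{A Two-Sided Jensen Bound}
For $\gamma\in\{1,2\}$ and positive definite $Z_i\in\C^{n_i\times n_i}$, let
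\begin{align*}
\Phi_\gamma(Z_1,Z_2)&:=\rho\tr Z_1\eta_1(Z_2)\\
&\quad+\sum_{i=1}^2\tr\Big(\frac{Z_i^\gamma-I}{\gamma}-\log Z_i\Big).
\end{align*}

\begin{definition}
We set $J(\rho):=\min\Phi_2$ and $D(\rho):=\min\Phi_1$.
\end{definition}

The function $J$ is our Jensen bound. The function $D$ is the deterministic equivalent discussed in Section~\ref{sec:mi}.

\begin{lemma}\label{lem:var}
The minimum $V(\rho)$ of $\Phi_\gamma$ is attained. A pair $(Z_1,Z_2)$ attains it if and only if $K=\sqrt\rho\,Z_1^{1/2}HZ_2^{1/2}$ satisfies
\begin{equation}\label{eq:scal}
\E KK^*=I-Z_1^\gamma,\qquad \E K^*K=I-Z_2^\gamma .
\end{equation}
For such a pair, with $\mu=\E\|K\|^2$,
\begin{equation}\label{eq:val}
V(\rho)=(1-2/\gamma)\mu-\log\det Z_1-\log\det Z_2 .
\end{equation}
Moreover, $V$ is nondecreasing and Lipschitz, $V(0)=0$, and $\rho V'(\rho)=\mu$ for almost every $\rho$.
\end{lemma}

\begin{proof}
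The first term of $\Phi_\gamma$ equals $\E\|K\|^2\ge0$. The function $(z^\gamma-1)/\gamma-\log z$ is nonnegative and tends to infinity at $0$ and at $\infty$. So the minimum is attained. The gradient in $Z_1$ is $\rho\eta_1(Z_2)+Z_1^{\gamma-1}-Z_1^{-1}$, and similarly in $Z_2$. Hence \eqref{eq:scal} is the condition for stationarity, and it implies \eqref{eq:val}.

Let $(Z_1,Z_2)$ be stationary. Any other pair is reached at $t=1$ along curves
\begin{equation*}
Z_i(t)=Z_i^{1/2}e^{t\Delta_i}Z_i^{1/2}=\sum_je^{t\delta_{ij}}v_{ij}v_{ij}^*,
\end{equation*}
where $\Delta_i$ is Hermitian with eigenvalues $\delta_{ij}$. Along them, $\log\det Z_i(t)$ is affine in $t$, while $\tr Z_1(t)\eta_1(Z_2(t))$ and $\tr Z_i(t)^\gamma$ are sums of exponentials with nonnegative coefficients. So $\Phi_\gamma$ is convex in $t$ with zero derivative at $t=0$, and the pair is a minimizer.

Finally, $V$ is a minimum of nondecreasing affine functions of $\rho$, and $0\le V(\rho)\le\rho\,\E\|H\|^2$. Thus it is concave, nondecreasing and Lipschitz. Where it is differentiable, its derivative is the slope $\mu/\rho$ of any affine function that attains the minimum.
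\end{proof}

Suppose that $H$ is deterministic. Then $Z_1=(I+\rho HH^*)^{-1/2}$ and $Z_2=(I+\rho H^*H)^{-1/2}$ solve \eqref{eq:scal} for $\gamma=2$, as the singular value decomposition shows. By \eqref{eq:val},
\begin{multline}\label{eq:rep}
\log\det(I+\rho HH^*)=\min_{Z_1,Z_2}\Big\{\rho\tr Z_1HZ_2H^*\\
+\sum_{i=1}^2\tr\Big(\frac{Z_i^2-I}{2}-\log Z_i\Big)\Big\}.
\end{multline}
For random $H$, therefore, $C$ is the expectation of a minimum and $J$ is the minimum of the expectation.

\subsection{The Log-Determinant}
Our main result bounds the loss in this exchange.

\begin{theorem}\label{thm:main}
Let $H$ have finite fourth moments and let $b(H)\le b<\infty$. Then for all $\rho\ge0$,
\begin{equation*}
\frac1b\,J(b\rho)\le\E\log\det(I+\rho HH^*)\le J(\rho).
\end{equation*}
In particular, this holds with $b=2$ for every proper Gaussian matrix.
\end{theorem}

\begin{remark}
The upper bound is an equality for deterministic $H$. For every $b\ge1$ there are matrices for which the lower bound is an equality at all $\rho$ (Example~\ref{ex:onoff}). Within the class of proper Gaussian matrices, $2$ cannot be replaced by a smaller number at any $\rho>0$ (Example~\ref{ex:wedge}).
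\end{remark}

\begin{remark}
For scalars the lower bound reads $\E\log(1+X)\ge b^{-1}\log(1+b\,\E X)$, which implies \eqref{eq:wgfs}.
\end{remark}

The proof rests on a deterministic inequality. Its point is that $Z_1$ and $Z_2$ need not be aligned with the singular vectors of $Y$.

\begin{lemma}\label{lem:key}
Let $Y\in\C^{n_1\times n_2}$, let $Z_1,Z_2$ be positive definite, and put $L=Z_1^{1/2}YZ_2^{1/2}$. Then
\begin{multline*}
F(Y)\ge2\|L\|^2-\tr(LL^*)^2\\
-\tfrac12\tr Z_1^2LL^*-\tfrac12\tr Z_2^2L^*L .
\end{multline*}
\end{lemma}

\begin{proof}
Padding $Y$ with zeros and $Z_i$ with an identity block changes neither side, so we may assume that $Y$ is square. By continuity we may assume that it is invertible. Let $L=USV^*$ be a singular value decomposition. Replacing $Y,Z_1,Z_2$ by $U^*YV$, $U^*Z_1U$, $V^*Z_2V$, we may assume that $L=S$ is diagonal with entries $s_j>0$.

Put $W_i=S^{-1/2}Z_iS^{-1/2}$ and $W=(W_1+W_2)/2$. The matrix
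\begin{equation*}
(YY^*)^{-1}=Z_1^{1/2}S^{-1}Z_2S^{-1}Z_1^{1/2}
\end{equation*}
has the same eigenvalues as $W_1W_2$. The arithmetic-geometric mean inequality of Bhatia and Kittaneh \cite{bk} states that the decreasingly ordered singular values of square matrices satisfy $2\sigma_j(A^*B)\le\sigma_j(AA^*+BB^*)$ for all $j$. With $A=W_1^{1/2}$ and $B=W_2^{1/2}$ it gives $\lambda_j(W_1W_2)\le w_j^2$, where $w_j>0$ are the eigenvalues of $W$. Hence
\begin{equation}\label{eq:k1}
F(Y)=\sum_j\frac1{1+\lambda_j(W_1W_2)}\ge\sum_j\frac1{1+w_j^2}.
\end{equation}
Let $T_{jl}$ be the entries of $T=S^2$ in an orthonormal eigenbasis of $W$. Dropping the terms with $j\ne l$ and maximizing over each $T_{jj}$, we get
\begin{align}
&2\tr T-\tr T^2-\tr(TW)^2\notag\\
&\quad=2\sum_jT_{jj}-\sum_{j,l}|T_{jl}|^2(1+w_jw_l)\notag\\
&\quad\le\sum_j\frac1{1+w_j^2}.\label{eq:k2}
\end{align}
Finally, by convexity of the squared norm and $2s_js_l\le s_j^2+s_l^2$,
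\begin{align*}
\tr(TW)^2&=\|SWS\|^2\le\frac12\sum_{i}\|S^{1/2}Z_iS^{1/2}\|^2\\
&=\frac12\sum_i\sum_{j,l}|(Z_i)_{jl}|^2s_js_l\le\frac12\sum_i\tr Z_i^2S^2 .
\end{align*}
Together with \eqref{eq:k1} and \eqref{eq:k2}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows by taking expectations in \eqref{eq:rep}.

For the lower bound, fix $\rho>0$. Let $Z_1,Z_2,K,\mu$ be given by Lemma~\ref{lem:var} for $\gamma=2$ at the SNR $b\rho$. By \eqref{eq:scal}, $\mu=\tr(I-Z_i^2)$ for $i=1,2$. Apply Lemma~\ref{lem:key} to $Y=\sqrt\rho\,H$, for which $L=K/\sqrt b$. Taking expectations and using \eqref{eq:b} and \eqref{eq:scal}, we obtain
\begin{align*}
\E F(\sqrt\rho\,H)&\ge\frac{2\mu}b-\frac1{2b}\sum_i\tr(I-Z_i^2)^2\\
&\quad-\frac1{2b}\sum_i\tr Z_i^2(I-Z_i^2)\\
&=\frac{2\mu}b-\frac1{2b}\sum_i\tr(I-Z_i^2)=\frac\mu b .
\end{align*}
The left side is $\rho C'(\rho)$. By Lemma~\ref{lem:var}, the right side is $\rho J'(b\rho)$ for almost every $\rho$. We divide by $\rho$ and integrate from zero.
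\end{proof}

\subsection{Power Functions}
The theorem extends to positive mixtures of the functions $x\mapsto\log(1+\rho x)$. For $0<q<1$, put
\begin{equation*}
J_q:=\frac{q\sin\pi q}{\pi}\int_0^\infty J(\rho)\,\rho^{-q-1}\,d\rho .
\end{equation*}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation*}
b^{q-1}J_q\le\E\tr(HH^*)^q\le J_q\qquad(0<q<1).
\end{equation*}
\end{corollary}

\begin{proof}
Integrate Theorem~\ref{thm:main} and use that $\int_0^\infty\log(1+\rho x)\rho^{-q-1}d\rho=\pi x^q/(q\sin\pi q)$.
\end{proof}

Both constants are attained, by deterministic matrices and by Example~\ref{ex:onoff}. For Gaussian and Rademacher sums, the noncommutative Khintchine inequalities \cite{lpp,hm,pr} estimate the same moments by a different deterministic quantity. We make no claim about the constants in that form.

\section{Mutual Information of Correlated Fading Channels}\label{sec:mi}
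The standard approximations of $C(\rho)$ for correlated channels are deterministic equivalents. They were derived by the replica method \cite{mss} and justified for variance profiles \cite{hln} and for separable correlation \cite{hklnp}. Non-separable correlation was treated by operator-valued free probability in \cite{fobs,lgx} and, recently, by Gaussian methods in \cite{zhuang}. These are large-system results. Bandeira, Boedihardjo and van Handel \cite{bbvh} compare an arbitrary Gaussian matrix with its free model non-asymptotically. Their resolvent estimate is useful when the covariance of the entries is small, and it deteriorates polynomially with the SNR. We know of no earlier multiplicative guarantee that is uniform in the SNR, the correlation and the dimensions.

\subsection{Ergodic Capacity}
Consider the channel $y=\sqrt\rho\,Hx+w$ with standard complex Gaussian noise $w$, the constraint $\E\|x\|^2\le1$, and i.i.d.\ fading that is known at the receiver only. Its capacity $C^\star(\rho)$ is the maximum of $\E\log\det(I+\rho HQH^*)$ over $Q\succeq0$ with $\tr Q\le1$ \cite{telatar}. Let $J^\star(\rho)$ be the supremum over the same $Q$ of the bound $J(\rho)$ for the matrix $HQ^{1/2}$. Since $b(HQ^{1/2})\le b(H)$, Theorem~\ref{thm:main} gives
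\begin{equation*}
\frac1b\,J^\star(b\rho)\le C^\star(\rho)\le J^\star(\rho).
\end{equation*}
Thus $J^\star$ is within a factor of two of the capacity of every channel with proper Gaussian fading, be it Rayleigh or Rician.

\subsection{The Deterministic Equivalent}
Let $(G_1,G_2)$ minimize $\Phi_1$. Then \eqref{eq:scal} and \eqref{eq:val} read
\begin{gather*}
G_1=(I+\rho\eta_1(G_2))^{-1},\qquad G_2=(I+\rho\eta_2(G_1))^{-1},\\
D(\rho)=-\log\det G_1-\log\det G_2-m,
\end{gather*}
where $m=\rho\tr G_1\eta_1(G_2)$. For zero-mean fading this is the usual deterministic equivalent \cite{fobs,lgx}. We put $P_i=I-G_i$, so that $0\preceq P_i\prec I$ and $\tr P_i=m$. The series of the logarithm gives
\begin{align}
D(\rho)&=\sum_i\tr\big(-\log(I-P_i)-\tfrac12P_i\big)\notag\\
&\ge\frac12\sum_i\tr(P_i+P_i^2)\ge\max\Big\{m,\sum_i\tr P_i^2\Big\}.\label{eq:Dm}
\end{align}

\begin{corollary}\label{cor:D}
Under the assumptions of Theorem~\ref{thm:main},
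\begin{equation*}
\frac1b\,D(b\rho)\le C(\rho)\le\frac32\,D(\rho).
\end{equation*}
\end{corollary}

\begin{proof}
We have $\Phi_2-\Phi_1=\frac12\sum_i\tr(I-Z_i)^2\ge0$, so $D\le J$. Evaluating $\Phi_2$ at $(G_1,G_2)$ and using \eqref{eq:Dm} gives $J\le\frac32D$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Uniform Accuracy for Large Arrays}
Let $\bH_{p,q}$ be the $p\times q$ block matrix whose blocks are independent copies of $H$, and let
\begin{equation*}
C_d(\rho):=\frac1d\,\E\log\det\Big(I+\frac\rho d\,\bH_{d,d}\bH_{d,d}^*\Big).
\end{equation*}
Up to a permutation of rows and columns, this is the large-system model of \cite{fobs}. The next theorem shows that $C_d/D\to1$ at a rate that depends on $d$ alone.

\begin{theorem}\label{thm:block}
Let $H$ be a zero-mean proper Gaussian matrix of any size and covariance. For all $d\ge1$ and $\rho\ge0$,
\begin{equation*}
\Big(1-\binom{2d}{d}4^{-d}\Big)D(\rho)\le C_d(\rho)\le\Big(1+\frac3{\sqrt d}\Big)D(\rho).
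\end{equation*}
\end{theorem}

\begin{remark}
Since $\binom{2d}d4^{-d}\le1/\sqrt{\pi d}$, we have $|C_d-D|\le3D/\sqrt d$. For $d=1$ the lower constant is $1/2$, which is optimal by Example~\ref{ex:wedge}.
\end{remark}

Write $H=\sum_k\xi_kA_k$ and assume $\rho>0$. As in \cite{hklnp}, we use the integration by parts formula $\E[\xi f]=\E[\partial f/\partial\bar\xi]$ for $\xi\sim\mathcal{CN}(0,1)$. All functions to which we apply it are smooth and bounded, with bounded derivatives. The lower bound passes through rectangular arrays, a device used for ranks in \cite{dm2}.

\begin{proof}[Proof of the lower bound]
For $s>0$ let
\begin{equation*}
c(p,q;s)=\E\log\det(I+s\bH_{p,q}\bH_{p,q}^*),
\end{equation*}
with $c=0$ if $p=0$ or $q=0$. Fix $p,q\ge1$ and write $\bH=\bH_{p,q}$. Put $R_1=(I+s\bH\bH^*)^{-1}$ and $R_2=(I+s\bH^*\bH)^{-1}$. Let $g_1$ be the average of the $p$ diagonal blocks of $R_1$, and $g_2$ that of the $q$ diagonal blocks of $R_2$. We use the random pair $(g_1,g_2)$ as a trial point in $\Phi_1$ and estimate its three parts.

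First, the number $f:=s\,\partial_sc(p,q;s)\ge0$ satisfies
\begin{equation}\label{eq:l1}
f=p\,\E\tr(I-g_1)=q\,\E\tr(I-g_2).
\end{equation}

Second, write $\bH=\sum_\alpha\xi_\alpha B_\alpha$, where $\alpha=(k,j,l)$ and $B_\alpha$ has $A_k$ in block $(j,l)$ and zeros elsewhere. Since $I-s\bH^*R_1\bH=R_2$, the derivative of $\bH^*R_1$ in $\bar\xi_\alpha$ is $R_2B_\alpha^*R_1$. Integration by parts gives
\begin{align}
f&=s\,\E\tr\bH\bH^*R_1=s\sum_\alpha\E\tr B_\alpha R_2B_\alpha^*R_1\notag\\
&=spq\,\E\tr g_1\eta_1(g_2).\label{eq:l2}
\end{align}

Third, by Jacobi's identity for complementary minors, the $j$-th diagonal block of $R_1$ has determinant $\det(I+s\tilde\bH\tilde\bH^*)/\det(I+s\bH\bH^*)$, where $\tilde\bH$ is $\bH$ without its $j$-th block row. The same holds for $R_2$ and block columns. Concavity of $\log\det$ yields
\begin{equation}\label{eq:l3}
\begin{aligned}
-\E\log\det g_1&\le c(p,q;s)-c(p-1,q;s),\\
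-\E\log\det g_2&\le c(p,q;s)-c(p,q-1;s).
\end{aligned}
\end{equation}

Let $n=p+q$. From $D(\rho)\le\E\,\Phi_1(g_1,g_2)$ and \eqref{eq:l1}--\eqref{eq:l3},
\begin{multline}\label{eq:l4}
D(\rho)\le2c(p,q;s)-\frac{n-\rho/s}{pq}\,f\\
-c(p-1,q;s)-c(p,q-1;s).
\end{multline}
Choose $s=2\rho/(n-1)$. As $pq\le n^2/4$ and $n\ge2$,
\begin{equation*}
\frac{n-\rho/s}{pq}\ge\frac2n+\frac2{n^2}\ge2\log\frac n{n-1}.
\end{equation*}
The function $c$ is convex in $\log s$ with slope $f$, so
\begin{equation*}
c(p,q;s)-f\log\frac n{n-1}\le c(p,q;2\rho/n).
\end{equation*}
With $\psi(p,q):=c(p,q;2\rho/(p+q))$, inequality \eqref{eq:l4} therefore implies
\begin{equation*}
\psi(p,q)\ge\frac{\psi(p-1,q)+\psi(p,q-1)}2+\frac{D(\rho)}2 .
\end{equation*}

Start a walk at $(d,d)$ that lowers one of the two coordinates according to a fair coin. Let $\tau$ be the number of steps until a coordinate is zero. Iterating the last inequality gives $d\,C_d(\rho)=\psi(d,d)\ge\frac12D(\rho)\,\E\tau$. For $d\le j\le2d-1$ we have $\Pr(\tau=j)=\binom{j-1}{d-1}2^{1-j}$. The corresponding probabilities for $d+1$ sum to one, that is, $\sum_{j=d}^{2d}\binom jd2^{-j}=1$. Hence
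\begin{equation*}
\E\tau=2d\sum_{j=d}^{2d-1}\binom jd2^{-j}=2d\Big(1-\binom{2d}d4^{-d}\Big).\qedhere
\end{equation*}
\end{proof}

For the upper bound we first scale the channel by $(G_1,G_2)$, which removes the SNR from the estimates. Then we interpolate in the manner of Guerra \cite{guerra}.

\begin{proof}[Proof of the upper bound]
\emph{Step 1: interpolation.} Put $K_k=\sqrt\rho\,G_1^{1/2}A_kG_2^{1/2}$ and $\theta(Y)=\sum_kK_kYK_k^*$. By \eqref{eq:scal}, $\sum_kK_kK_k^*=P_1$ and $\sum_kK_k^*K_k=P_2$. The Cauchy--Schwarz inequality gives
\begin{equation*}
|\tr U\theta(Y)|^2\le\sum_k\|K_k^*U\|^2\sum_k\|K_kY\|^2\le\|U\|^2\|Y\|^2,
\end{equation*}
so $\|\theta(Y)\|\le\|Y\|$. For $\alpha=(k,j,l)$, let $B_\alpha$ now be the $d\times d$ block matrix with $K_k$ in block $(j,l)$, and let $\bK=d^{-1/2}\sum_\alpha\xi_\alpha B_\alpha$. We write $\hat Y$ for the block diagonal matrix with $d$ copies of $Y$. For $0\le t\le1$ put $M_i=I-tP_i\succeq(1-t)I$ and
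\begin{equation*}
N=\begin{pmatrix}\hat M_1&\sqrt t\,\bK\\-\sqrt t\,\bK^*&\hat M_2\end{pmatrix},\qquad
\varphi(t)=\frac1d\,\E\log\det N .
\end{equation*}
With $Y_t=\sqrt t\,\hat M_1^{-1/2}\bK\hat M_2^{-1/2}$ we have
\begin{equation}\label{eq:u0}
\det N=\det\hat M_1\,\det\hat M_2\,\det(I+Y_tY_t^*).
\end{equation}
So $\varphi(0)=0$ and $\varphi(1)=C_d-D-m$, and thus
\begin{equation}\label{eq:u1}
C_d-D=\int_0^1(\varphi'(t)+m)\,dt .
\end{equation}
Fix $0<t<1$. The blocks of $R=N^{-1}$ are
\begin{align*}
R_{11}&=\hat M_1^{-1/2}(I+Y_tY_t^*)^{-1}\hat M_1^{-1/2},\\
R_{22}&=\hat M_2^{-1/2}(I+Y_t^*Y_t)^{-1}\hat M_2^{-1/2},\\
R_{21}&=-R_{12}^*=\hat M_2^{-1/2}Y_t^*(I+Y_tY_t^*)^{-1}\hat M_1^{-1/2}.
\end{align*}
These formulas show that
\begin{equation}\label{eq:u2}
\begin{gathered}
R_{22}^2\preceq\frac{R_{22}}{1-t},\qquad R_{12}R_{12}^*\preceq\frac{R_{11}}{1-t},\\
\|R_{21}\|_{\mathrm{op}}\le\frac1{2(1-t)} .
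\end{gathered}
\end{equation}
Let $r_i\succ0$ be the average of the $d$ diagonal blocks of $R_{ii}$, and put $a=\E\tr r_1\theta(r_2)$.

\emph{Step 2: an identity.} Write $\bar\partial_\alpha=\partial/\partial\bar\xi_\alpha$. Then $\bar\partial_\alpha R_{2i}=\sqrt{t/d}\,R_{22}B_\alpha^*R_{1i}$. From $NR=I$ we get $I-\hat M_1R_{11}=\sqrt t\,\bK R_{21}$. Let $X$ be a smooth bounded $n_1\times n_1$ matrix function of the $\xi_\alpha$ with bounded derivatives. Integration by parts gives
\begin{align}
\E\tr X(I-M_1r_1)&=\frac{\sqrt t}d\,\E\tr\hat X\bK R_{21}\notag\\
&=t\,\E\tr X\theta(r_2)r_1+e(X),\label{eq:u3}
\end{align}
where, with $(R_{21})_{lj}$ denoting a block,
\begin{equation*}
e(X)=\sqrt{t/d^3}\sum_{\alpha=(k,j,l)}\E\tr(\bar\partial_\alpha X)K_k(R_{21})_{lj}.
\end{equation*}
Direct differentiation of $\varphi$, followed by \eqref{eq:u3} with $X=I$, yields
\begin{align}
\varphi'(t)&=\frac{\operatorname{Re}\E\tr\bK R_{21}}{d\sqrt t}-\sum_i\E\tr P_ir_i\notag\\
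&=a-\sum_i\E\tr P_ir_i\notag\\
&=\E\tr(r_1-I)\theta(r_2-I)-m .\label{eq:u4}
\end{align}

\emph{Step 3: a bound for $t$ near one.} The matrix $\E NN^*$ is block diagonal with blocks $M_i^2+tP_i\preceq I$. So $\varphi(t)\le0$ by the Jensen inequality. Also, \eqref{eq:u3} with $X=I$ says that $ta=\E F(Y_t)/d$. Using $F(Y_t)\le\log\det(I+Y_tY_t^*)$, then \eqref{eq:u0}, and then convexity in $t$, we find
\begin{equation*}
ta\le-\sum_i\log\det(I-tP_i)\le-t\sum_i\log\det G_i .
\end{equation*}
Hence $a\le D+m\le2D$ by \eqref{eq:Dm}. The second line of \eqref{eq:u4} gives
\begin{equation}\label{eq:u5}
\varphi'(t)+m\le a+m\le3D .
\end{equation}

\emph{Step 4: a bound for $t$ away from one.} Take the Hermitian matrix $X=\theta(r_2-I)$, for which $M_1+t\theta(r_2)=I+tX$. By \eqref{eq:u4} and \eqref{eq:u3},
\begin{equation*}
\varphi'(t)+m=-t\,\E\tr X^2r_1-e(X)\le|e(X)| .
\end{equation*}
We have $\|\bar\partial_\alpha X\|^2\le\|\bar\partial_\alpha r_2\|^2\le\|\bar\partial_\alpha R_{22}\|^2/d$. With \eqref{eq:u2} it follows that
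\begin{align*}
\sum_\alpha\E\|\bar\partial_\alpha X\|^2&\le\frac t{d^2}\sum_\alpha\E\tr B_\alpha R_{22}^2B_\alpha^*R_{12}R_{12}^*\\
&\le\frac a{(1-t)^2},\\
\sum_{k,j,l}\|K_k(R_{21})_{lj}\|^2&=\tr R_{21}^*\hat P_2R_{21}\le\frac{dm}{4(1-t)^2}.
\end{align*}
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:u6}
\varphi'(t)+m\le\frac{\sqrt{am}}{2d(1-t)^2}\le\frac D{\sqrt2\,d(1-t)^2}.
\end{equation}
We insert \eqref{eq:u5} and \eqref{eq:u6} into \eqref{eq:u1} and use $\int_0^\infty\min\{u,v/x^2\}\,dx=2\sqrt{uv}$. This gives $C_d-D\le2(3/\sqrt2)^{1/2}D/\sqrt d\le3D/\sqrt d$.
\end{proof}

\section{Examples}\label{sec:ex}
We first show that the lower bounds are sharp.

\begin{example}[On-off fading]\label{ex:onoff}
Let $A\ne0$ be deterministic. Let $H=\sqrt b\,A$ with probability $1/b$, and $H=0$ otherwise. Then $b(H)=b$, and $H$ has the same second moments as $A$. So $J(\rho)=\log\det(I+\rho AA^*)$ by \eqref{eq:rep}, and $C(\rho)=J(b\rho)/b$ for all $\rho$.
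\end{example}

\begin{example}[Extremal Gaussian fading]\label{ex:wedge}
We put a Gaussian law on the matrix space of \cite{dm}. Let $\xi$ be a standard complex Gaussian vector in $\C^{2\ell+1}$, and let $H$ be the map
\begin{equation*}
v\mapsto(\ell+1)^{-1/2}\,\xi\wedge v
\end{equation*}
from $\Lambda^\ell\C^{2\ell+1}$ to $\Lambda^{\ell+1}\C^{2\ell+1}$. Both spaces have dimension $n=\binom{2\ell+1}\ell$. A standard basis vector of the first space omits $\ell+1$ indices, and one of the second contains $\ell+1$ indices. Hence $\E H^*H=\E HH^*=I$. Lemma~\ref{lem:var} with $Z_i=(1+\rho)^{-1/2}I$ gives $J(\rho)=n\log(1+\rho)$.

On the other hand, $H^*H$ is $\|\xi\|^2/(\ell+1)$ times the projection onto $\Lambda^\ell(\xi^\perp)$. This projection has rank $\binom{2\ell}\ell=n/\beta$, where $\beta=2-1/(\ell+1)$. The scalar Jensen inequality and Theorem~\ref{thm:main} give, for all $\rho$,
\begin{equation*}
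\frac12J(2\rho)\le C(\rho)\le\frac n\beta\log(1+\beta\rho)=\frac1\beta J(\beta\rho).
\end{equation*}
For $\rho>0$ the expression $\beta^{-1}\log(1+\beta\rho)$ is strictly decreasing in $\beta$, and $\beta\to2$ as $\ell\to\infty$. So the constant $2$ is optimal at every SNR.

For $\gamma=1$, \eqref{eq:scal} is solved by $G_i=gI$ with $\rho g^2=1-g$. Hence $D(\rho)\ge n(\log\rho-1)$ and $\limsup_{\rho\to\infty}C(\rho)/D(\rho)\le1/\beta$. The deterministic equivalent can therefore overestimate the mutual information by a factor arbitrarily close to two.
\end{example}

The last two examples explain the choice of $J$ and of the moment ratio.

\begin{example}[The usual Jensen bounds]\label{ex:cross}
Let $H$ be $n\times n$ with independent $\mathcal{CN}(0,1)$ entries in its first row and first column, and zeros elsewhere. Then $\E HH^*=\E H^*H=\operatorname{diag}(n,1,\dots,1)$. So both usual Jensen bounds are at least $n\log(1+\rho)$. But $H$ has rank at most two and $\E\|H\|^2<2n$, so $C(\rho)\le2\log(1+n\rho)$.
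\end{example}

\begin{example}[Scalar moment ratios]
Let $H=uv^*$ with independent standard complex Gaussian vectors $u,v\in\C^n$. Every linear functional $h$ of $H$ satisfies $\E|h|^4\le4(\E|h|^2)^2$. Nevertheless $J(\rho)=n\log(1+n\rho)$, whereas $C(\rho)\le\log(1+n^2\rho)$. So \eqref{eq:b} cannot be replaced by a bound on the moment ratios of all scalar projections.
\end{example}

\section{Discussion and conclusions}\label{sec:concl}
The principle of \cite{wgfs}, that a moment ratio and a rescaling suffice to reverse the Jensen inequality, holds for the log-determinant in every dimension and with a sharp constant. For this, the expectation has to be moved inside the two-sided representation \eqref{eq:rep}. For proper Gaussian fading the resulting loss is at most a factor of two under any correlation. In the zero-mean case, the relative error of the deterministic equivalent on large arrays of independent copies moreover vanishes uniformly in the SNR and the correlation.

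Some questions remain. The upper constants in Corollary~\ref{cor:D} and Theorem~\ref{thm:block} were not optimized, and we do not know whether the rate $1/\sqrt d$ is optimal. Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:block} is proved only for zero-mean proper Gaussian matrices. It is open whether a uniform rate holds under a bound on the moment ratio alone.

\end{document}
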